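# Shrinking ball approximants for Lipschitz pseudomonotone equilibrium problems: faster than the Minty condition allows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence proofs of extragradient type use pseudomonotonicity only through the Minty condition. We show that this can cost a quadratic factor. Consider a pseudomonotone bifunction in a Hilbert space that is Lipschitz continuous, is convex and subdifferentiable in its second variable, and has a feasible point in the interior of its domain. A deterministic algorithm then reaches proximal residual $\varepsilon$ with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ subgradient evaluations. In infinite dimensions this is optimal among deterministic methods, up to the logarithm. If only the Minty condition holds, every deterministic method needs $\Omega(\varepsilon^{-4})$ evaluations in the worst case. We prove a similar separation for smooth bifunctions that are pseudomonotone, and satisfy a two-sided Lipschitz-type condition, on a neighbourhood of the feasible set.

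**Keywords:** equilibrium problem; pseudomonotone bifunction; Minty condition; extragradient method; oracle complexity

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C33, 90C60

## 1. Introduction

The equilibrium problem (EP) is a common model for optimization problems, variational inequalities and noncooperative games [6]. Given a closed convex set $K$ and a bifunction $g$, one seeks $x^*\in K$ with $g(x^*,y)\ge0$ for all $y\in K$. Much of the algorithmic theory has two aims: to weaken monotonicity to pseudomonotonicity, and to make the resulting algorithms fast.

In 2008, Quoc, Muu and Nguyen [20] extended Korpelevich's extragradient method [13] to pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type condition [15]. Anh [2] and Hieu, Muu and Anh [11] developed hybrid and parallel versions. Arfat et al. [3] added inertial and Halpern steps in order to gain speed, and supported the gain numerically. In these proofs, pseudomonotonicity enters only through its consequence

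$$g(y,x^*)\le 0\quad\text{for every }y\in K\text{ and every solution }x^*. \tag{M}$$

We call this the Minty condition.

An extragradient iteration consists of two convex programs, so the iteration count does not measure the total work. Let $\kappa$ be the Lipschitz-type constant, let $D$ bound the initial distance to a solution, and put $r=\kappa D/\varepsilon$. The standard analysis gives residual $\varepsilon$ after $O(r^2)$ iterations; see [8] for variational inequalities. Solving one program accurately enough takes about $(G/\varepsilon)^2$ subgradients if $g(x,\cdot)$ is $G$-Lipschitz, and about $\sqrt{L/\kappa}$ gradients if it is $L$-smooth. In the nonsmooth case the product has order $\varepsilon^{-4}$. Related nonsmooth bounds are $O(\varepsilon^{-4})$ for weakly convex minimization [10] and $O(\varepsilon^{-6})$ for weakly monotone variational inequalities with a Minty solution [14].

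It is therefore natural to ask whether these two costs must multiply. We show that they must under (M), and that they need not under pseudomonotonicity. The table gives the number of oracle calls of deterministic methods when $K$ is an infinite-dimensional Hilbert space, $r\ge63$, $G\ge32\kappa D$ and $L\ge3\kappa$. The Lipschitz-type condition is taken in the form (2.2) below.

| | Minty condition only | Pseudomonotone |
|---|---|---|
| $g$ is $G$-Lipschitz | $\Omega\big(r^2(G/\varepsilon)^2\big)$ | $(G/\varepsilon)^2$, up to a cubed logarithm |
| $g(x,\cdot)$ is $L$-smooth | $\Omega\big(r^2\sqrt{L/\kappa}\big)$ | $O\big(r^2+r\sqrt{L/\kappa}\big)$ |

The upper bounds also hold with constraints, under the interiority assumptions of Theorems 3.1 and 3.5. Thus nonsmooth pseudomonotone problems have the same exponent as nonsmooth convex minimization. In the smooth case, $L$ disappears from the leading term as $\varepsilon\to0$. The remaining term $\sqrt{L\kappa}\,D/\varepsilon$ has the form obtained by Wang and Li [23] for convex–concave problems, whose strongly convex–strongly concave bound was recently shown to be tight up to logarithms [25]. We know of no earlier algorithm for pseudomonotone EPs that provably beats every deterministic method for the Minty class.

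For convex minimization, the rate $\varepsilon^{-2}$ up to logarithms is obtained by recursive regularization [1,9]. That argument does not transfer, because adding a strongly monotone term can destroy pseudomonotonicity [21]. Restricting the problem to a ball preserves it. We therefore use nested balls, and choose their centres so that the combined force exerted by the ball constraints is small.

Several ingredients are classical. Normalized subgradient steps come from quasiconvex minimization [18], restarts on shrinking balls appear in [12], and our affine test functions are accuracy certificates in the sense of [16]. The lower bounds use resisting oracles and chain functions [7,17], with convex chains inserted into a nonconvex chain as in [24]. The new steps are the localization of a certificate in a small ball, and its use, through pseudomonotonicity at pairs of non-solutions, to remove the ball constraints.

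Section 2 contains the assumptions and auxiliary results. Section 3 presents the two algorithms and their analysis. Section 4 gives the examples behind the lower bounds.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $B(c,R)$ is a closed ball, and $\Pi_C$ is the metric projection onto $C$. Let $K\subseteq X\subseteq\mathcal H$ be convex sets with $K$ nonempty and closed, and let $g:X\times X\to\mathbb R$. For $C\subseteq K$, put

$$EP(g,C)=\{x\in C: g(x,y)\ge0\ \text{ for all }y\in C\}.$$

We write $\partial_2g(x,y)$ for the subdifferential at $y$ of the function $g(x,\cdot)$ on $X$.

**Assumption 2.1.**

*(A1) $g$ is pseudomonotone: $g(x,y)\ge0$ implies $g(y,x)\le0$, for all $x,y\in X$.*

*(A2) $g(x,x)=0$, each $g(x,\cdot)$ is convex and subdifferentiable on $X$, and each $g(\cdot,y)$ is continuous on segments.*

*(A3) A point $c_0\in K$ and a number $D>0$ are given such that $EP(g,K)\cap B(c_0,D)\ne\emptyset$.*

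We use one of the following regularity conditions at a time.

**(N)** There is $\sigma\in(0,D]$ with $B(c_0,\sigma)\subseteq X$, and for all $x,x',y,y'\in X\cap B(c_0,5D)$,

$$|g(x,y)-g(x',y')|\le G\big(\|x-x'\|+\|y-y'\|\big). \tag{2.1}$$

**(S)** Each $g(x,\cdot)$ has an $L$-Lipschitz gradient on $X$, and for all $x,y,z\in X$,

$$|g(x,z)-g(x,y)-g(y,z)|\le\kappa\|x-y\|\,\|y-z\|. \tag{2.2}$$

Here $G,L,\kappa>0$. In (N), one may take $X=K$ when $c_0$ is an interior point of $K$, and $\sigma=D$ when $X=\mathcal H$.

Inequality (2.2) is a two-sided product form of the Lipschitz-type condition. It implies the condition used in [3], with $d_1=d_2=\kappa/2$. It holds for every mixed variational inequality

$$g(x,y)=\varphi(y)-\varphi(x)+\langle F(x),y-x\rangle \tag{2.3}$$

with $\kappa$-Lipschitz $F$, since its left side is then $|\langle F(x)-F(y),z-y\rangle|$.

We call $u\in K$ an **$\varepsilon$-equilibrium** if $g(u,y)\ge-\varepsilon\|y-u\|$ for all $y\in K$. For $\lambda>0$ and $x\in K$, the **proximal residual** is

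$$\operatorname{Res}_\lambda(x)=\frac{\|x-p\|}{\lambda},\qquad p=\arg\min_{y\in K}\Big\{\lambda g(x,y)+\tfrac12\|y-x\|^2\Big\}.$$

This is the usual stopping quantity of the extragradient method. The point $p$ satisfies

$$\lambda\big(g(x,y)-g(x,p)\big)\ge\langle x-p,y-p\rangle\qquad(y\in K). \tag{2.4}$$

An **oracle call** at $(x,y)\in K\times K$ returns $g(x,y)$ and one element of $\partial_2g(x,y)$, namely the gradient under (S). The choice of subgradient is part of the instance. We count oracle calls only. Projections and linear maximization over known convex sets are not counted.

**Lemma 2.2** (cf. [5]). *Under (A1) and (A2), $EP(g,C)\neq\emptyset$ for every nonempty bounded closed convex $C\subseteq K$.*

*Proof.* The sets $\{z\in C:g(y,z)\le0\}$, $y\in C$, are weakly compact. If $z$ is a convex combination of $y_1,\dots,y_n$, then some $g(z,y_i)\ge0$, and hence $g(y_i,z)\le0$. By Fan's KKM lemma, the sets have a common point $z$. For $y\in C$ and $y_t=(1-t)z+ty$, convexity gives $0=g(y_t,y_t)\le t\,g(y_t,y)$. Divide by $t$ and let $t\downarrow0$. ■

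**Lemma 2.3.** *Let $C$ be closed and convex with $x_1\in C\subseteq B(x_1,s)$. If $\|\nu_k\|\le1$ and $x_{k+1}=\Pi_C(x_k-s\nu_k/\sqrt N)$, then*

$$\sum_{k=1}^N\langle\nu_k,x_k-y\rangle\le s\sqrt N\qquad(y\in C).$$

*Proof.* With $\gamma=s/\sqrt N$, sum the inequalities $2\gamma\langle\nu_k,x_k-y\rangle\le\|x_k-y\|^2-\|x_{k+1}-y\|^2+\gamma^2$. ■

The next lemma is a form of the accelerated gradient method [19,22].

**Lemma 2.4.** *Let $\varphi$ be convex with $L$-Lipschitz gradient on $X$. Let $C\subseteq K$ be closed and convex, $p\in C$ and $\mu>0$. With $\lceil\sqrt{8\mu L}\rceil$ evaluations of $(\varphi,\nabla\varphi)$, one can compute $w\in C$ and an affine function $m\le\varphi$ on $X$ such that*

$$\mu\varphi(w)+\tfrac14\|w-p\|^2\le\min_{y\in C}\Big\{\mu m(y)+\tfrac12\|y-p\|^2\Big\}. \tag{2.5}$$

*We write $(w,m)=\operatorname{Acc}(\varphi,C,p,\mu)$.*

*Proof.* Put $h=\frac14\|\cdot-p\|^2$, $\Psi_0=2h$, $A_0=0$ and $w_0=v_0=p$. At step $k$, choose $a>0$ with $\mu La^2=A_k+a=:A_{k+1}$. Let $m_k$ be the linearization of $\varphi$ at $y_k=(A_kw_k+av_k)/A_{k+1}$, and set

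$$\Psi_{k+1}=\Psi_k+a(\mu m_k+h),\qquad v_{k+1}=\arg\min_C\Psi_{k+1},\qquad w_{k+1}=\frac{A_kw_k+av_{k+1}}{A_{k+1}}.$$

We claim that $\min_C\Psi_k\ge A_k(\mu\varphi+h)(w_k)$. This holds for $k=0$. Since $\Psi_k$ is $1$-strongly convex, induction gives

$$\begin{aligned}\min_C\Psi_{k+1}&\ge A_k(\mu m_k+h)(w_k)+a(\mu m_k+h)(v_{k+1})+\tfrac12\|v_{k+1}-v_k\|^2\\&\ge A_{k+1}\Big[(\mu m_k+h)(w_{k+1})+\tfrac{\mu L}2\|w_{k+1}-y_k\|^2\Big]\ge A_{k+1}(\mu\varphi+h)(w_{k+1}).\end{aligned}$$

Also $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt{\mu L})$, so $A_k\ge2$ for $k=\lceil\sqrt{8\mu L}\rceil$. Divide the claim by $A_k$, and let $m$ be the weighted average of the linearizations. ■

## 3. Algorithms and convergence analysis

Both algorithms use the radii $R_i=2^{2-i}D$ and the sets

$$K_{-1}=K,\qquad K_i=K_{i-1}\cap B(c_i,R_i)\quad(i\ge0).$$

Stage $i\ge1$ selects the centre $c_i\in K_{i-1}$. Note that $c_i\in K_i$ and that $\operatorname{diam}K_{i-1}\le4R_i$.

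---

**Algorithm 1** Shrinking Ball Subgradient Algorithm

**Initialization:** Choose $0<\varepsilon\le G$ and $0<\delta\le D$. Set $J=\lceil\log_2(4D/\delta)\rceil$ and

$$\theta_i=\frac1{4\sqrt J},\qquad t_i=\frac{\theta_i\varepsilon R_i}{9GD},\qquad N_i=\Big\lceil\Big(\frac{72GD}{\theta_i\varepsilon\sigma}\Big)^2\Big\rceil .$$

**Iterative Steps:** For $i=1,\dots,J$, put $c=c_{i-1}$ and $s=\theta_iR_i$, and proceed as follows.

**Step 1.** Put $C=K_{i-1}\cap B(c,s)$ and $x_1=c$. For $k=1,\dots,N_i$, compute

$$\begin{cases}\tilde x_k=(1-t_i)x_k+t_ic_0,\qquad \xi_k\in\partial_2g(\tilde x_k,\tilde x_k);\\ \nu_k=\xi_k/\|\xi_k\|\quad(\nu_k=0\text{ if }\xi_k=0);\\ x_{k+1}=\Pi_C\big(x_k-s\nu_k/\sqrt{N_i}\big).\end{cases}$$

Define $\ell(y)=\dfrac1{s\sqrt{N_i}}\displaystyle\sum_{k=1}^{N_i}\langle\nu_k,x_k-y\rangle$.

**Step 2.** If $\sup_{K_{i-1}}\ell>8/\theta_i$, replace $c$ by its projection onto $\{y\in K_{i-1}:\ell(y)\ge0\}$ and return to Step 1. Otherwise set $c_i=c$.

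**Output:** $c_J$.

---

**Theorem 3.1.** *Let Assumption 2.1 and (N) hold. Then Algorithm 1 stops after*

$$O\Big(\Big(\frac{GD}{\sigma\varepsilon}\Big)^2\log^3\frac{4D}{\delta}\Big)$$

*oracle calls, with an absolute implied constant. Its output lies within distance $\delta$ of an $\varepsilon$-equilibrium $u\in K_0$.*

The sets $K_i$, $i\ge1$, need not contain any solution of the original problem. The following lemma explains why solving the problem on $K_J$ is nevertheless enough.

**Lemma 3.2.** *Let Assumption 2.1 hold, and let $\theta_1,\dots,\theta_J>0$ satisfy $\sum_{i=1}^J\theta_i^2\le3/16$. Suppose that, for $1\le i\le J$,*

$$\text{for every }u\in K_{i-1}\text{ there is }x\in K_{i-1}\cap B(c_i,\theta_iR_i)\text{ with }g(u,x)\le\theta_i\varepsilon R_i. \tag{3.1}$$

*Then every $u\in EP(g,K_J)$ is an $\varepsilon$-equilibrium.*

*Proof.* Put $\theta_0=1/4$. Then (3.1) also holds for $i=0$: take for $x$ the solution in (A3) and apply (A1).

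Fix $u\in EP(g,K_J)$. We construct vectors $e_J=0,e_{J-1},\dots,e_{-1}$ such that

$$g(u,y)+\langle e_i,y-u\rangle\ge0\qquad(y\in K_i,\ -1\le i\le J) \tag{3.2}$$

and

$$\|e_{i-1}\|^2\le\|e_i\|^2+\theta_i^2\big(\varepsilon+\|e_{i-1}\|\big)^2\qquad(0\le i\le J). \tag{3.3}$$

Suppose that $e_i$ is given, and put $v=(u-c_i)/R_i$. The point $c_i\in K_{i-1}$ is interior to $B(c_i,R_i)$, so the subdifferential sum rule [4] applies to this ball constraint. It yields $\beta\ge0$, with $\beta=0$ unless $\|v\|=1$, such that $e_{i-1}=e_i+\beta v$ satisfies (3.2) on $K_{i-1}$.

If $\beta=0$, then (3.3) is trivial. Otherwise, test (3.2) for $e_{i-1}$ at the point $x$ from (3.1):

$$0\le g(u,x)+\langle e_{i-1},x-c_i\rangle-R_i\langle e_{i-1},v\rangle .$$

This gives $\langle e_{i-1},v\rangle\le\theta_i(\varepsilon+\|e_{i-1}\|)$. Moreover,

$$\|e_{i-1}\|^2-\|e_i\|^2=\langle e_{i-1},v\rangle^2-\langle e_i,v\rangle^2,\qquad\langle e_i,v\rangle<\langle e_{i-1},v\rangle .$$

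If $\langle e_{i-1},v\rangle\le0$, the difference of squares is negative. If not, it is at most $\theta_i^2(\varepsilon+\|e_{i-1}\|)^2$. This proves (3.3).

Let $E=\max_i\|e_i\|$. Summing (3.3) and using $\sum_{i=0}^J\theta_i^2\le1/4$, we obtain $E^2\le(\varepsilon+E)^2/4$. Hence $E\le\varepsilon$, and (3.2) with $i=-1$ gives the assertion. ■

**Proof of Theorem 3.1.** Fix a stage $i$ and write $R,\theta,t,N$ for its parameters. Note that $0<t<1$.

**Step 1.** *The stage is well defined and tests at most $1+16/\theta^2$ centres.*

The set $\tilde K=(1-t)K_{i-1}+tc_0$ is a bounded closed convex subset of $K$. By Lemma 2.2, there is $z\in K_{i-1}$ such that $\tilde z=(1-t)z+tc_0$ belongs to $EP(g,\tilde K)$. For every tested centre, (A1) gives

$$(1-t)\langle\xi_k,z-x_k\rangle=\langle\xi_k,\tilde z-\tilde x_k\rangle\le g(\tilde x_k,\tilde z)\le0 .$$

Together with Lemma 2.3, this shows that

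$$\ell(z)\ge0,\qquad\ell\le1\ \text{ on }K_{i-1}\cap B(c,s). \tag{3.4}$$

In particular, the projection in the algorithm exists.

Suppose that $c$ is rejected, so that $\ell(y)>8/\theta$ for some $y\in K_{i-1}$. Let $y'\in K_{i-1}\cap B(c,s/2)$. Since $\frac\theta8\|y-y'\|\le s/2$, the point $y'+\frac\theta8(y-y')$ lies in $K_{i-1}\cap B(c,s)$. By (3.4),

$$\Big(1-\frac\theta8\Big)\ell(y')+\frac\theta8\,\ell(y)\le1,$$

and so $\ell(y')<0$. The next centre $c^+$ therefore satisfies $\|c^+-c\|>s/2$. Since $z$ lies in the set onto which we project,

$$\|c^+-z\|^2\le\|c-z\|^2-s^2/4 .$$

Initially $\|c-z\|\le R_{i-1}=2R$. Hence there are at most $16/\theta^2$ rejections.

**Step 2.** *The accepted centre satisfies (3.1).*

Let $u\in K_{i-1}$. Since $\ell(u)\le8/\theta$, there is $k$ with

$$\langle\nu_k,x_k-u\rangle\le8R/\sqrt N. \tag{3.5}$$

By the choice of $N$, the right side is at most $t\sigma$. Put

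$$u'=(1-t)u+t(c_0+\sigma\nu_k)\in X\cap B(c_0,4D).$$

If $\xi_k\neq0$, then

$$\langle\nu_k,u'-\tilde x_k\rangle=(1-t)\langle\nu_k,u-x_k\rangle+t\sigma\ge0 .$$

Thus $g(\tilde x_k,u')\ge\langle\xi_k,u'-\tilde x_k\rangle\ge0$, and this also holds if $\xi_k=0$. Pseudomonotonicity now gives $g(u',\tilde x_k)\le0$. Condition (M) would not suffice here, because neither point need be a solution. By (2.1),

$$g(u,x_k)\le G\big(\|u-u'\|+\|x_k-\tilde x_k\|\big)\le Gt(5D+4D)=\theta\varepsilon R .$$

As $x_k\in K_{i-1}\cap B(c_i,\theta R)$, this is (3.1).

**Step 3.** *Conclusion.*

By Lemma 2.2, there is $u\in EP(g,K_J)$. Since $\sum_{i=1}^J\theta_i^2=1/16$, Lemma 3.2 shows that $u$ is an $\varepsilon$-equilibrium. Also $\|u-c_J\|\le R_J\le\delta$.

There are $J$ stages, each testing at most $1+256J$ centres. Each test uses $O\big(J(GD/(\sigma\varepsilon))^2\big)$ calls. This gives the stated bound. ■

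**Corollary 3.3.** *Let Assumption 2.1 and (N) hold, and let $\lambda,\varepsilon>0$ satisfy $\varepsilon\le G$ and $2\lambda\varepsilon\le D$. With $\delta=\lambda\varepsilon^2/(2G)$, Algorithm 1 returns a point $x$ with $\operatorname{Res}_\lambda(x)\le2\varepsilon$. The number of oracle calls is*

$$O\Big(\Big(\frac{GD}{\sigma\varepsilon}\Big)^2\log^3\frac{8GD}{\lambda\varepsilon^2}\Big).$$

*Proof.* Let $u$ be given by Theorem 3.1, and let $p$ be the proximal point in (2.4). Suppose that $a=\|x-p\|>2\lambda\varepsilon$. By (2.4), $\lambda g(x,p)\le-a^2$.

The point $y=x+(2\lambda\varepsilon/a)(p-x)$ lies in $K\cap B(c_0,5D)$. Convexity gives $g(x,y)\le-2\varepsilon a<-4\lambda\varepsilon^2$. On the other hand,

$$g(x,y)\ge g(u,y)-G\delta\ge-\varepsilon(2\lambda\varepsilon+\delta)-G\delta\ge-3\lambda\varepsilon^2,$$

which is a contradiction. ■

**Remark 3.4.** These results need neither the Lipschitz-type condition nor the joint weak continuity assumed in [3]. Algorithm 1 uses only the directions of diagonal subgradients. It therefore runs unchanged when $g(x,y)$ is multiplied by an unknown positive weight $\omega(x)$. Its guarantee holds for every such product that satisfies (A2) and (2.1), with no lower bound on $\omega$.

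For smooth bifunctions we add a second test, which consists of inexact extragradient steps.

---

**Algorithm 2** Shrinking Ball Extragradient Algorithm

**Initialization:** Choose $0<\varepsilon\le\kappa D$. Set $J=\lceil\log_2(4\kappa D/\varepsilon)\rceil$, $\mu=1/(32\kappa)$ and

$$\theta_i=\frac1{4(i+1)},\qquad t_i=0,\qquad N_i=\Big\lceil\Big(\frac{144\kappa R_i}{\theta_i\varepsilon}\Big)^2\Big\rceil,\qquad M_i=\Big\lceil\frac{256\kappa R_i}{\varepsilon}\Big\rceil .$$

**Iterative Steps:** For $i=1,\dots,J$, put $c=c_{i-1}$ and $s=\theta_iR_i$, and proceed as follows.

**Step 1.** Compute $C$ and $\ell$ as in Algorithm 1. Put $p_1=c$ and, for $j=1,\dots,M_i$, compute

$$\begin{cases}(v_j,\,\cdot\,)=\operatorname{Acc}\big(g(p_j,\cdot),C,p_j,4\mu\big);\\ (w_j,m_j)=\operatorname{Acc}\big(g(v_j,\cdot),C,p_j,\mu\big);\\ p_{j+1}=\arg\min_{y\in C}\{\mu m_j(y)+\frac12\|y-p_j\|^2\}.\end{cases}$$

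Define $\ell'=-\dfrac{2\mu}{s^2}\displaystyle\sum_{j=1}^{M_i}m_j$.

**Step 2.** If some $f\in\{\ell,\ell'\}$ has $\sup_{K_{i-1}}f>8/\theta_i$, replace $c$ by its projection onto $\{y\in K_{i-1}:f(y)\ge0\}$ and return to Step 1. Otherwise set $c_i=c$.

**Output:** $c_J$.

---

**Theorem 3.5.** *Let Assumption 2.1 and (S) hold. Suppose that $r=\kappa D/\varepsilon\ge1$ and that $K+B(0,\varepsilon/\kappa)\subseteq X$. Then Algorithm 2 stops after*

$$O\big(r^2+r\sqrt{L/\kappa}\,\big)$$

*oracle calls, with an absolute implied constant. Its output lies within $\varepsilon/\kappa$ of an $\varepsilon$-equilibrium and satisfies $\operatorname{Res}_{1/(2\kappa)}(c_J)\le5\varepsilon$.*

*Proof.* We have $\varepsilon/(2\kappa)<R_J\le\varepsilon/\kappa$. Fix a stage $i$ and write $R,\theta,N,M$ for its parameters.

**Step 1.** *Both test functions satisfy (3.4) for the same point $z$.*

Take $z\in EP(g,K_{i-1})$. The argument for $\ell$ is unchanged. Also $m_j(z)\le g(v_j,z)\le0$, so $\ell'(z)\ge0$.

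Put $a=\|v_j-p_j\|$ and $b=\|w_j-p_j\|$. Inequality (2.5) for the first call gives

$$4\mu g(p_j,v_j)+\tfrac14a^2\le4\mu g(p_j,w_j)+\tfrac12b^2 .$$

By (2.2), $g(v_j,w_j)\ge g(p_j,w_j)-g(p_j,v_j)-\kappa a(a+b)$. Hence

$$\mu g(v_j,w_j)+\frac{b^2}4\ge\frac{a^2}{16}+\frac{b^2}8-\frac{a(a+b)}{32}\ge0 .$$

By (2.5) for the second call, the minimum defining $p_{j+1}$ is therefore nonnegative. Strong convexity yields

$$-\mu m_j(y)\le\tfrac12\|y-p_j\|^2-\tfrac12\|y-p_{j+1}\|^2\qquad(y\in C).$$

Summing over $j$ gives $\ell'\le1$ on $C$. The count of rejections in Theorem 3.1 used only (3.4), so the stage again tests at most $1+16/\theta^2$ centres.

**Step 2.** *The accepted centre satisfies (3.1).*

Let $u\in K_{i-1}$, and put

$$\rho=\frac{8R}{\sqrt N}\le\frac{\theta\varepsilon}{18\kappa}\le\min\Big\{R,\frac\varepsilon\kappa\Big\}.$$

Choose $k$ as in (3.5), and put $u'=u+\rho\nu_k\in X$. Then $g(x_k,u')\ge0$, so $g(u',x_k)\le0$. Since $\ell'(u)\le8/\theta$, there is also $j$ with

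$$-g(v_j,u)\le-m_j(u)\le\frac{4\theta R^2}{\mu M}\le\frac{\theta\varepsilon R}2. \tag{3.6}$$

If $g(v_j,u)\ge0$, then $g(u,v_j)\le0$ and we are done. Otherwise we claim that there are $\hat u$ in the segment $[u,u']$ and $x\in\{x_k,v_j\}$ with

$$g(v_j,\hat u)\le0,\qquad g(\hat u,x)\le0. \tag{3.7}$$

If $g(v_j,u')\le0$, take $\hat u=u'$ and $x=x_k$. If $g(v_j,u')>0$, choose $\hat u$ on the segment with $g(v_j,\hat u)=0$, take $x=v_j$, and apply (A1). This proves the claim.

We have $\|u-\hat u\|\le\rho$, $\|v_j-u\|\le4R$ and $\|\hat u-x\|\le5R$. Two applications of (2.2), together with (3.6) and (3.7), give

$$\begin{aligned}g(u,x)&\le g(u,\hat u)+g(\hat u,x)+5\kappa R\rho\\&\le g(v_j,\hat u)-g(v_j,u)+9\kappa R\rho\le\theta\varepsilon R .\end{aligned}$$

**Step 3.** *Accuracy and cost.*

By Lemmas 2.2 and 3.2, the output $x=c_J$ lies within $\delta=\varepsilon/\kappa$ of an $\varepsilon$-equilibrium $u$. Let $p$ be the proximal point of $x$ for $\lambda=1/(2\kappa)$, and put $d=\|x-p\|$. By (2.4) and (2.2),

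$$d^2-d\delta\le\lambda\big(g(x,u)-g(x,p)\big)\le\lambda(\varepsilon+\kappa\delta)\|u-p\|\le\delta(d+\delta).$$

Thus $d\le(1+\sqrt2)\delta$, and $\operatorname{Res}_\lambda(x)\le5\varepsilon$.

Since $\kappa R_i/\varepsilon>1/2$, rounding changes $N_i$ and $M_i$ only by constant factors. Stage $i$ therefore uses

$$O\Big((i+1)^4\,4^{-i}r^2+(i+1)^2\,2^{-i}r\big(1+\sqrt{L/\kappa}\,\big)\Big)$$

calls. Summing over $i$ completes the proof. ■

## 4. Worst-case examples and results

In this section $\mathcal H$ is infinite-dimensional, $K=X=\mathcal H$ and $c_0=0$. A deterministic method knows the constants of the problem class. It may choose its queries and its output by arbitrary rules based on the earlier answers.

Let $g$ be a bifunction on $\mathbb R^T$ with a subgradient selection $\xi$. Call it a *chain* if, whenever $x$ and $y$ vanish in coordinates $k,\dots,T$, the vector $\xi(x,y)$ vanishes in coordinates $k+1,\dots,T$. For $\alpha,\beta>0$ and a linear isometry $U:\mathbb R^T\to\mathcal H$, put

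$$g_U(x,y)=\alpha\beta\,g(U^*x/\alpha,U^*y/\alpha),$$

with subgradients $\beta U\xi(U^*x/\alpha,U^*y/\alpha)$.

**Lemma 4.1** (cf. [7,17]). *Fix a chain $g$, numbers $\alpha,\beta>0$, and a deterministic method that makes at most $N<T$ calls. There is $U$ such that, for the output $x$ of the method on $g_U$, coordinates $N+1,\dots,T$ of $U^*x$ vanish.*

*Proof.* At call $k$, choose the $k$th column of $U$ orthogonal to the earlier columns and to all points queried so far, including the current pair. After the last call, choose the remaining columns in the same way, and also orthogonal to the output. By the chain property, answer $k$ depends only on the first $k$ columns. All the answers therefore agree with the completed instance. ■

**Example 4.2.** Let $q,n\ge1$ and $T=q(n+2)$. Write a point of $\mathbb R^T$ as $q$ consecutive blocks $(a_j,y_{j,1},\dots,y_{j,n},b_j)$, and set $b_0=1$. Define

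$$\chi(t)=\min\{1,\max\{0,2t\}\},\qquad\tau(t)=\min\{1,\max\{-1,t\}\}.$$

Let $F$ have $a_j$-coordinate $\chi(b_{j-1})\,\tau(a_j-1)$, and let its other coordinates be zero. Then $F$ is $\sqrt5$-Lipschitz, and hence $3$-Lipschitz. We define $g$ by (2.3), with one of two convex functions $\varphi$.

*Nonsmooth version.* Put

$$\psi_j=\max\{0,\ a_j-\sqrt n\,y_{j,1},\ \dots,\ a_j-\sqrt n\,y_{j,n},\ a_j-b_j\},\qquad\varphi=\Big(\sum_{j=1}^q\psi_j^2\Big)^{1/2}.$$

This function is $\sqrt{n+1}$-Lipschitz. When $\varphi>0$, select the subgradient $\sum_j(\psi_j/\varphi)\zeta_j$, where $\zeta_j$ is the gradient of the first active piece of $\psi_j$. When $\varphi=0$, select $0$.

*Smooth version.* With $y_{j,0}=a_j/\sqrt n$ and $y_{j,n+1}=b_j/\sqrt n$, put

$$\varphi=\frac{n(n+1)}2\sum_{j=1}^q\sum_{l=0}^n(y_{j,l}-y_{j,l+1})^2 .$$

Its gradient is $4n(n+1)$-Lipschitz.

Both versions are chains. Indeed, for $j>1$, $F$ acts on $a_j$ only if $b_{j-1}\ne0$, and a zero block contributes nothing to the selected subgradient of $\varphi$. Within a block, the smooth function couples only neighbouring coordinates. In the nonsmooth function, the pieces belonging to trailing zero coordinates are equal, so at most the first of them is selected.

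**Lemma 4.3.** *Both versions satisfy (M) and have a solution of norm $\sqrt{3q}$ at which $F$ vanishes. Moreover, $\operatorname{Res}_{1/6}(x)>1/12$ whenever $b_q(x)=0$.*

*Proof.* Let $d_j$ equal $(1,n^{-1/2},\dots,n^{-1/2},1)$ on block $j$ and zero elsewhere. Then $\|d_j\|=\sqrt3$. The function $\varphi$ is invariant under translation along $d_j$, so all its subgradients are orthogonal to $d_j$. Both $F$ and $\varphi$ vanish at $\sum_jd_j$, which is therefore a solution.

Let $x^*$ be any solution, so that $0\in\partial\varphi(x^*)+F(x^*)$. Pairing with each $d_j$ gives $F(x^*)=0$. Hence $x^*$ minimizes $\varphi$, so $\varphi(x^*)=0$ and $b_j(x^*)\ge a_j(x^*)$. Induction from $b_0=1$ gives $a_j(x^*)=1$ for all $j$. For any point $y$, with coordinates $a_j,b_j$, it follows that

$$g(y,x^*)=-\varphi(y)-\sum_j\chi(b_{j-1})\,\tau(a_j-1)(a_j-1)\le0 .$$

This proves (M).

Next we show that

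$$b_q(u)<\tfrac12,\quad w\in\partial\varphi(u)+F(u)\quad\Longrightarrow\quad\|w\|>\tfrac18. \tag{4.1}$$

Let $j$ be the first index with $b_j(u)<1/2$. Then $\langle w,d_j\rangle=\tau(a_j-1)$. If $a_j\le3/4$, this gives $\|w\|\ge1/(4\sqrt3)>1/8$. We may thus assume that $a_j-b_j>1/4$.

In the nonsmooth version, this implies $\varphi(u)>0$. Let $d_l'$ be $d_l$ with its $a_l$-coordinate set to zero, and put $h=\sum_l\psi_l(u)d_l'$. Then $\varphi(u+h)=0$, $\|h\|=\sqrt2\,\varphi(u)$ and $\langle F(u),h\rangle=0$. Hence $\langle w,h\rangle\le-\varphi(u)$, and $\|w\|\ge1/\sqrt2$.

In the smooth version, let $h$ be supported on block $j$, with $a$-coordinate $0$, $y_{j,l}$-coordinate $l/((n+1)\sqrt n)$ and $b$-coordinate $1$. Then $\|h\|\le\sqrt2$, and a telescoping sum gives $\langle w,h\rangle=b_j-a_j$. Hence $\|w\|>1/(4\sqrt2)$. This proves (4.1).

Finally, let $b_q(x)=0$ and let $p$ be the proximal point of $x$ for $\lambda=1/6$. Then

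$$6(x-p)+F(p)-F(x)\in\partial\varphi(p)+F(p),$$

and this vector has norm at most $9\|x-p\|$. If $\|x-p\|\le1/72$, we contradict (4.1). Therefore $\operatorname{Res}_{1/6}(x)=6\|x-p\|>1/12$. ■

**Theorem 4.4.** *There is an absolute constant $c_*>0$ with the following property. Let $r=\kappa D/\varepsilon\ge63$, and consider a deterministic method that makes at most $N$ calls. Suppose that either*

*(i) $G\ge32\kappa D$ and $N<c_*r^2(G/\varepsilon)^2$, or*

*(ii) $L\ge3\kappa$ and $N<c_*r^2\sqrt{L/\kappa}$.*

*Then there is a jointly weakly continuous bifunction satisfying (M), (A2), (A3) and (2.2) on which the output $x$ has $\operatorname{Res}_{1/(2\kappa)}(x)>\varepsilon$. This bifunction satisfies (N) with $\sigma=D$ in case (i), and (S) in case (ii).*

*Proof.* Apply Lemma 4.1 to Example 4.2, with

$$\alpha=36\varepsilon/\kappa,\qquad\beta=12\varepsilon,\qquad q=\lfloor r^2/3888\rfloor\ge1 .$$

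The bifunction $g_U$ has the form (2.3), with an operator whose Lipschitz constant is at most $3\beta/\alpha=\kappa$. It is a continuous function of finitely many coordinates, so it is jointly weakly continuous. It satisfies (M) and has a solution of norm $\alpha\sqrt{3q}\le D$.

The proximal parameter $1/(2\kappa)$ for $g_U$ corresponds to $\beta/(2\kappa\alpha)=1/6$ for $g$, and residuals are multiplied by $\beta$. By Lemma 4.3, the output has residual greater than $\beta/12=\varepsilon$ whenever $N<q(n+2)$. It remains to choose $n$.

In case (i), use the nonsmooth version with $n+1=\lfloor(G/(24\varepsilon))^2\rfloor$. The scaled operator vanishes at a point of $B(0,D)$, so its norm on $B(0,5D)$ is at most $6\kappa D$. Thus (2.1) holds with constant

$$12\varepsilon\sqrt{n+1}+16\kappa D\le G.$$

In case (ii), use the smooth version with $n=\lfloor\sqrt{L/(3\kappa)}\rfloor\ge1$. The gradient of $g_U(x,\cdot)$ has Lipschitz constant at most $\frac43\kappa n(n+1)\le L$.

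In each case, $q(n+2)$ is at least an absolute constant times the stated quantity. ■

The last example shows that the factor $(G/\varepsilon)^2$ in Theorem 3.1 and Corollary 3.3 is necessary. It uses the classical function of [17].

**Example 4.5.** Let $G\ge2\varepsilon$ and $n=\lfloor G^2/(4\varepsilon^2)\rfloor$. On $\mathbb R^n$, put

$$\varphi(y)=\max\{0,1-\sqrt n\,y_1,\dots,1-\sqrt n\,y_n\},\qquad g(x,y)=\varphi(y)-\varphi(x).$$

Selecting the first active piece makes $g$ a chain. With $\alpha=D$ and $\beta=2\varepsilon$, the bifunction $g_U$ is monotone. It satisfies Assumption 2.1, condition (N) with $\sigma=D$, and (2.2) for every $\kappa$.

Adding $\varphi(u)(n^{-1/2},\dots,n^{-1/2})$ to $u$ reduces $\varphi$ to zero, and this displacement has length $\varphi(u)$. Since $\beta>\varepsilon$, every $\varepsilon$-equilibrium of $g_U$ is an exact solution.

By Lemma 4.1, after at most $n/2$ calls the output $x$ can be forced to have at least $n/2$ zero coordinates. Its distance from every $\varepsilon$-equilibrium is then at least $D/\sqrt2$. Moreover, $\operatorname{Res}_\lambda(x)>\varepsilon$ whenever $2\lambda\varepsilon\le D$. Otherwise its proximal point would be an $\varepsilon$-equilibrium within distance $D/2$.

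## 5. Conclusions

For Lipschitz bifunctions with a feasible point in the interior of their domain, pseudomonotonicity permits residual $\varepsilon$ after $\varepsilon^{-2}$ subgradient evaluations, up to logarithms. This exponent is optimal for deterministic methods in infinite dimensions. Under the Minty condition alone, the exponent is at least $4$. Hence no deterministic inertial, hybrid or Halpern variant can reach the new rate through an analysis that uses only (M). For smooth bifunctions under the assumptions of Theorem 3.5, the cost of the inner convex programs moves into a lower-order term.

The results concern a single bifunction and count oracle calls. The numerical constants are large and have not been optimized. We do not know whether the interiority assumptions can be removed, or whether Theorem 3.5 holds under Mastroeni's one-sided condition. We do not claim that the bound in Theorem 3.5 is optimal.
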